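# On Polynomial-Time PAC Learning of NFA ∩ co-NFA with Faulty Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much nondeterminism a query learner can handle. Deterministic finite automata are learnable with membership queries, whereas nondeterministic ones (NFAs) are not, under standard cryptographic assumptions. We prove that a language is PAC learnable with membership queries, under every distribution, in time polynomial in the combined size of NFAs for the language and its complement. This unifies the PAC forms of Angluin's theorem for deterministic automata and Bshouty's theorem for functions with small DNF and CNF. Known methods give only a quasi-polynomial bound. The guarantee also survives persistent noise, in which each answer is fixed once and is wrong with a string-dependent probability bounded away from one half.

## 1 Introduction

We study PAC learning of languages and Boolean functions when the learner may ask for the labels of strings of its choice. We seek algorithms that run in polynomial time under every input distribution, even when many of the answers are wrong.

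Two classical positive results come from different techniques. Angluin [1] learns deterministic finite automata (DFAs) by discovering their states. Bshouty [2] learns a Boolean function in time polynomial in its DNF size plus its CNF size, by writing it as an intersection of monotone functions with different orientations. In contrast, Angluin and Kharitonov [3] show that NFAs are not learnable with membership queries if, for example, RSA is hard to invert.

The two learnable classes share a property: the accepted strings and the rejected strings are *both* recognized by small NFAs. Does this property suffice for efficient learning? Known results give quasi-polynomial time. Two NFAs with $s$ states in total yield a weighted automaton with $s^{O(\log s)}$ states per input position [4], and weighted automata are learnable [5]. This blow-up is unavoidable (Proposition 2), and to our knowledge no polynomial-time algorithm was known.

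In Section 4 we answer the question affirmatively with an algorithm called LAMP. Its hypothesis reads the input from left to right and maintains the labels of a short list of continuations. It updates these labels by solving semidefinite programs.

In Section 5 we allow a faulty teacher. Errors are persistent, so repeating a query is useless. We show that the same class remains learnable in polynomial time when each answer is independently wrong with probability at most $(1-\gamma)/2$. Both results rest on one semidefinite program, which recovers most labels of a set of strings from queries that join the prefix of one string to the suffix of another.

## 2 Related Work

Angluin's algorithm $L^*$ and its extension to weighted automata [1, 5] need the Hankel matrix of the target to have few distinct rows or low rank. The algorithm of Bollig et al. [6] outputs nondeterministic automata, but its bounds depend on the size of the minimal DFA. Bshouty's algorithm [2] needs no rank bound, but its bound is exponential for parity. All of these work in the exact model with equivalence queries. Our guarantees are in the weaker PAC model, for a class that none of them covers.

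Persistent noise was introduced by Goldman, Kearns and Schapire [7]. The closest result to ours is that of Ron and Rubinfeld [8], who learn DFAs under the uniform distribution with a uniform noise rate. Jackson, Shamir and Shwartzman [9] treat DNF under the uniform distribution. Other fault models include random omissions [10] and a bounded number of malicious errors [11, 12]. Under cryptographic assumptions, random faults cannot be removed from arbitrary query learners [13].

We use several established tools. Our semidefinite program adapts the relaxations of Lovász and Schrijver [14, 15] to the clique versus independent set structure studied by Yannakakis [16]. Such relaxations are known to tolerate helpful adversaries [17]. We also use leave-one-out prediction [18], boosting by reweighting [19, 20], and Occam's razor [21]. Representing a state by the outcomes of tests goes back at least to Rivest and Schapire [22]. Bisht, Bshouty and Khoury [12] split the domain to confine the damage caused by wrong answers, as we do in Section 5.

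## 3 Setting and Background

Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, a length $n\ge1$, a target $f:\Sigma^n\to\{-1,+1\}$, and an unknown distribution $D$ on $\Sigma^n$. The learner draws strings from $D$ and makes membership queries. Its hypothesis $h$ is a polynomial-time program that makes no queries, and its error is $\Pr_{x\sim D}[h(x)\ne f(x)]$.

We write $x_{\le t}$ for the prefix of $x$ of length $t$, and $\varnothing$ for the empty string. For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product.

### 3.1 Rectangle Covers

The *Hankel matrix at cut $t$* has rows $u\in\Sigma^t$, columns $v\in\Sigma^{n-t}$, and entries $f(uv)$. A rectangle $U\times V$ is *monochromatic* if $f(uv)$ is constant on it.

**Definition 1 (Cover number).** The function $f$ has *cover number at most $s$* if, for every $t\in\{0,\dots,n\}$, its Hankel matrix at cut $t$ is a union of at most $s$ monochromatic rectangles. The rectangles may overlap.

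The learner is given such a bound $s$. Two cases are of particular interest.

**NFAs for a language and its complement.** For a state $q$ of either automaton, take the prefixes that can reach $q$ and the suffixes accepted from $q$. They form a monochromatic rectangle, and these rectangles cover the matrix. So $s$ can be taken to be the total number of states.

**DNF and CNF.** The inputs that satisfy a term, or falsify a clause, form a monochromatic rectangle at every cut. So $s$ can be taken to be the number of terms plus the number of clauses.

### 3.2 An Optimization Primitive

Consider $k$ pairs $(u_i,v_i)$ at one cut, and assign each to a rectangle of the cover that contains it. If pairs $i$ and $j$ share a rectangle, then $u_iv_j$ and $u_jv_i$ have the same label as $u_iv_i$. The following definition allows this structure to be observed with noise.

**Definition 2.** A symmetric matrix $Y\in[-1,1]^{k\times k}$ is an *$(s,\lambda,\gamma)$-instance for* $b\in\{-1,+1\}^k$ if there are a partition of $[k]$ into at most $s$ parts, with $b$ constant on each part, and a symmetric matrix $E$ with $\|E\|\le\lambda$, such that
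$$b_i(Y_{ij}-E_{ij})\ge\gamma\qquad\text{whenever } i,j \text{ lie in the same part.}$$

The procedure $\mathrm{Decode}(Y,s,\lambda)$ considers the following semidefinite program in $z\in[0,1]^k$ and symmetric matrices $X,W$ with nonnegative entries:
$$\max\ \sum_i z_i\quad\text{s.t.}\quad X_{ii}\le1\ \ \forall i,\qquad sX\succeq zz^\top,\qquad X\circ Y-W+\lambda I\succeq0.\tag{1}$$
It finds a feasible point whose value is within $1$ of the optimum. It outputs $\hat b_i=+1$ if $z_i\ge1/2$, and $\hat b_i=-1$ otherwise.

**Lemma 1 (Label recovery).** *For rational symmetric $Y\in[-1,1]^{k\times k}$ and integers $s,\lambda\ge1$, Decode runs in deterministic polynomial time. If $Y$ is an $(s,\lambda,\gamma)$-instance for $b$ with $\gamma>0$, then $\hat b$ and $b$ differ in at most $4s\sqrt{2\lambda k/\gamma}+2$ coordinates.*

The proof is in Appendix A, and it uses both halves of the cover. The positive parts supply a good feasible solution. The negative parts prevent any feasible solution from giving much weight to negative indices.

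## 4 LAMP: A Polynomial-Time Algorithm

In this section all queries are answered correctly. LAMP (Landmark Majority Propagation) uses a sample size $m$, specified in Appendix B, and the parameters
$$k=4096s^2,\qquad T=\lceil18\ln(mk)\rceil.$$

**Landmark predictors.** A *predictor at cut $t$* consists of a position $p\in[k]$ and pairs $(u_j,v_j)\in\Sigma^t\times\Sigma^{n-t}$ for $j\ne p$, called its *landmarks*. Given a pair $(u,v)$, it sets $(u_p,v_p)=(u,v)$ and forms
$$Y_{ii}=0,\qquad Y_{ij}=\tfrac12\big(f(u_iv_j)+f(u_jv_i)\big)\quad(i\ne j).\tag{2}$$
Its prediction for $f(uv)$ is coordinate $p$ of $\mathrm{Decode}(Y,s,1)$. The entries that involve only landmarks are stored with the predictor. It therefore needs only the *row values* $f(uv_j)$ and the *column values* $f(u_jv)$, for $j\ne p$.

**Algorithm 1: LAMP**

1. Draw a sample $S$ of $m$ strings from $D$. Set $V_n=\{\varnothing\}$.
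2. For $t=n-1,\dots,0$:
   - Set $Z_t=\{(x_{\le t},\,x_{t+1}v):x\in S,\ v\in V_{t+1}\}$.
   - Set $C_t=\mathrm{Committee}(Z_t)$.
   - Let $V_t$ be the set of landmark suffixes in $C_t$.
   - Query and store $f(uav)$ for all landmark prefixes $u$ in $C_t$, all $a\in\Sigma$ and all $v\in V_{t+1}$.
3. Query and store $f(v)$ for all $v\in V_0$. Return the hypothesis of Algorithm 3.

**Algorithm 2: Committee$(Z)$**

1. Query $f(uv)$ for each $(u,v)\in Z$, and give each pair weight $1$.
2. Repeat $T$ times:
   - Draw a predictor with $p$ uniform and landmarks sampled independently from $Z$ in proportion to their weights. Redraw until its mistakes carry at most a quarter of the total weight.
   - If $\lceil\log_2(2nT/\delta)\rceil$ draws all fail, abort LAMP and return a constant hypothesis.
   - Otherwise keep the predictor and double the weight of each pair on which it errs.
3. Return the $T$ predictors.

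**Algorithm 3: Evaluating $h(x)$**

1. Set $\rho_0(v)=f(v)$ for $v\in V_0$, using the stored values.
2. For $t=0,\dots,n-1$ and $v\in V_{t+1}$, let $\rho_{t+1}(v)$ be the majority vote of $C_t$ on $(x_{\le t},x_{t+1}v)$, with ties resolved as $+1$. Use $\rho_t(v_j)$ in place of each row value $f(x_{\le t}v_j)$, and read the column values from storage.
3. Output $\rho_n(\varnothing)$.

**Why the lists stay short.** The value $\rho_t(v)$ is meant to equal $f(x_{\le t}v)$. With $O(s^2)$ landmarks, a random predictor has small constant error under *every* distribution on pairs. Boosting therefore gives a committee that is correct on all of $Z_t$ and has $O(s^2\log|Z_t|)$ landmarks. The required size of $V_t$ depends only logarithmically on that of $V_{t+1}$, so one bound serves all cuts. Every update is exact on the training strings, and no error accumulates along them.

### 4.1 What is new compared to $L^*$?

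The algorithm $L^*$ also represents a prefix by its labels on a list of suffixes. It stores every distinct vector of labels and updates by table lookup. Its weighted extension stores a basis and updates by a linear map. Neither representation can be small for our class, and neither can DNF or CNF.

**Proposition 2.** *For every power of two $q$, there is a Boolean function on $2^{O(q)}$ variables whose accepted and rejected strings both have NFAs with $2^{O(q)}$ states, but for which:*

1. *every weighted automaton over $\mathbb Q$ computing its indicator, and hence every DFA, has at least $2^{q^2}$ states;*
2. *every DNF and every CNF has size at least $2^{2^q-1}$.*

LAMP never lists the possible vectors $\rho_t$ or the states of an automaton. It computes the nonlinear map from $\rho_t$ to $\rho_{t+1}$ as needed, by solving (1).

### 4.2 Computational and Sample Complexity of LAMP

Below, $\tilde O$ hides polylogarithmic factors in $n,s,|\Sigma|,1/\epsilon$ and $1/\delta$.

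**Theorem 3 (PAC bound of LAMP).** *Let $f$ have cover number at most $s$, let $D$ be any distribution, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, LAMP returns a hypothesis with error at most $\epsilon$. It uses $\tilde O(n^2s^2/\epsilon)$ unlabeled examples and $\tilde O(n^3s^6/\epsilon+ns^4|\Sigma|)$ membership queries. Training and evaluation take time polynomial in $n,s,|\Sigma|,1/\epsilon$ and $\log(1/\delta)$.*

**Corollary 4.** *Suppose a language and its complement have NFAs with $s$ states in total. Under every distribution on strings of length at most $n$, the language is PAC learnable with membership queries in time polynomial in $n,s,|\Sigma|,1/\epsilon$ and $\log(1/\delta)$.*

Under the cryptographic assumptions of [3], the condition on the complement cannot be dropped. Theorem 3 is proved in Appendix B. Proposition 2 and Corollary 4 are proved in Appendix D.

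## 5 Learning with Persistent Noise

We now use a persistent version of Massart noise. It also allows omissions, written as $0$.

**Definition 3 (Faulty oracle).** A *faulty oracle with advantage $\gamma\in(0,1]$* is generated before learning starts. First, independent answers $y_0(x)\in\{-1,0,+1\}$ are drawn, with $f(x)\,\mathbb E[y_0(x)]\ge\gamma$ for every $x$. An adversary then sees these answers and replaces any of them by the correct label. Every query at $x$ returns the resulting value $y(x)$.

For example, each label may be flipped with its own unknown probability, provided that this probability is at most $(1-\gamma)/2$.

**Theorem 5 (Learning from a faulty oracle).** *Let $f$ have cover number at most $s$, and let $D$ be any distribution. There is an algorithm that, given $s,\gamma,\epsilon,\delta$, unlabeled examples, and a faulty oracle with advantage $\gamma$, runs in time polynomial in $n,s,|\Sigma|,1/\gamma,1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its hypothesis satisfies*
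$$\Pr_{x\sim D}[h(x)\ne f(x)\text{ and }x\notin S_0]\le\epsilon,$$
*where $S_0$ is the set of its first $m_0$ examples and $m_0$ is polynomial in the same parameters. Consequently:*

1. *If the examples carry correct labels, memorizing $S_0$ gives error at most $\epsilon$ under every distribution.*
2. *With no correct labels at all, the error is at most $2\epsilon$ whenever $\max_xD(x)\le\epsilon/m_0$.*

Some restriction is necessary in the second case. Suppose $D$ is a point mass at $x$. The constant function $-1$ and the function that is positive only at $x$ both have cover number at most $3$, and only one noisy answer distinguishes them.

The main step is to correct a batch of queries at once.

**Proposition 6 (Batch correction).** *In the setting of Theorem 5, for every $\alpha,\delta\in(0,1)$ there is a threshold $N_0(\alpha,\delta)$, polynomial in $n,s,|\Sigma|,1/\gamma,1/\alpha$ and $\log(1/\delta)$, and a deterministic polynomial-time procedure Correct with the following property. With probability at least $1-\delta$ over the oracle, simultaneously for all $N\ge N_0$ and all sets $S\subseteq\Sigma^n$ with $|S|\le N$, the call $\mathrm{Correct}(S,N)$ labels all but at most $\alpha N$ strings of $S$ correctly.*

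**Proof sketch of Proposition 6 and Theorem 5.** Almost every string in a large set has a cut at which neither its prefix nor its suffix is common in the set. Joining these prefixes and suffixes gives many different queries. Their noise has small operator norm, so Lemma 1 applies.

LAMP is adaptive, and a single wrong answer may ruin it. We therefore partition the domain by prefixes into many cells of small probability and run one copy of LAMP in each. The copies advance together, one query per round. Their queries lie in different cells and form a batch of distinct strings. Each wrong answer affects only one cell, so the affected cells have small total probability. Appendix C gives the full proofs.

## 6 Conclusion

Small nondeterministic automata for a language and its complement suffice for distribution-free learning with membership queries, even under persistent noise. The proof needs only a small rectangle cover at each cut.

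Our hypotheses are programs rather than automata, and the polynomial in Theorem 5 has high degree. We do not know whether the class can be learned *exactly* in polynomial time with membership and equivalence queries. Our predictors rely on the test pair and the landmarks having the same distribution, which adversarial counterexamples need not respect.

# Appendices

## A Analysis of Decode

**Proof of Lemma 1.**

*Running time.* By a Schur complement, $sX\succeq zz^\top$ is a linear matrix inequality, so the feasible set is convex. The entries of $X$ lie in $[0,1]$. Testing the last constraint on the all-ones vector $\mathbf 1$ gives $\sum_{ij}W_{ij}\le k^2+\lambda k$, so the feasible set is polynomially bounded. The point
$$z=\frac{\mathbf 1}{8k},\qquad X=\frac{I+\mathbf 1\mathbf 1^\top}{8k},\qquad W=\frac{\mathbf 1\mathbf 1^\top}{8k}$$
satisfies every constraint with slack $\Omega(1/k)$. Thus the feasible set contains a known ball of inverse-polynomial radius. The ellipsoid method [23] then finds a feasible point within $1$ of the optimum in polynomial time.

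*The positive parts give a feasible point.* Let $k_+$ be the number of indices with $b_i=+1$, and let $z$ be their indicator vector. Set
$$X=\sum_{P\text{ positive}}\mathbf 1_P\mathbf 1_P^\top,\qquad W=X\circ(Y-E).$$
By Cauchy–Schwarz, $(a^\top z)^2\le s\sum_{P\text{ positive}}(a^\top\mathbf 1_P)^2$ for every vector $a$. Hence $sX\succeq zz^\top$. The entries of $W$ are nonnegative by Definition 2. Finally, $X\circ Y-W=X\circ E$ is block diagonal, and its nonzero blocks are principal submatrices of $E$. Its norm is therefore at most $\lambda$. The point is feasible, and the optimum is at least $k_+$.

*The negative parts constrain every feasible point.* Let $(z,X,W)$ be feasible, and let $P$ be a negative part. Testing the last constraint on $\mathbf 1_P$ gives
$$0\le\sum_{i,j\in P}X_{ij}Y_{ij}+\lambda|P|\le-\gamma\sum_{i,j\in P}X_{ij}+\sum_{i,j\in P}X_{ij}E_{ij}+\lambda|P|.$$
The principal submatrix of $X$ on $P$ is positive semidefinite with trace at most $|P|$. So the sum involving $E$ is at most $\lambda|P|$. It follows that
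$$\Big(\sum_{i\in P}z_i\Big)^2\le s\sum_{i,j\in P}X_{ij}\le\frac{2s\lambda|P|}{\gamma}.$$
Taking square roots, summing over the negative parts, and using $\sum_P\sqrt{|P|}\le\sqrt{sk}$, we obtain
$$\sum_{i:b_i=-1}z_i\le\Delta:=s\sqrt{2\lambda k/\gamma}.$$

*Rounding.* The computed point has $\sum_iz_i\ge k_+-1$, so $\sum_{i:b_i=+1}(1-z_i)\le\Delta+1$. Each wrong coordinate contributes at least $1/2$ to this sum or to the preceding one. There are at most $4\Delta+2$ wrong coordinates. ∎

## B Analysis of LAMP

Let $m$ be the least positive integer such that
$$m\ge\frac{2n^2kT\ln|\Sigma|+\ln(2/\delta)}{\epsilon},\qquad T=\lceil18\ln(mk)\rceil.\tag{3}$$
Then $m=\tilde O(n^2s^2/\epsilon)$. By construction, $|V_t|\le kT$ and $|Z_t|\le mkT$. Since $mk\ge4096$, we have $T\le mk$, and hence $|Z_t|\le(mk)^2$.

### B.1 Accuracy of Predictors and Committees

**Lemma 7 (A random predictor).** *Let $\mu$ be any distribution on $\Sigma^t\times\Sigma^{n-t}$. Draw $p$ uniformly and draw the landmarks independently from $\mu$. With probability at least $1/2$, the predictor has error at most $1/4$ under $\mu$.*

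**Proof.** Fix any $k$ pairs and put $b_i=f(u_iv_i)$. Partition the indices by assigning each pair to a rectangle of the cover that contains it. If $i\ne j$ lie in the same part, then (2) gives $Y_{ij}=b_i$. Taking $E=-\mathrm{diag}(b)$ shows that $Y$ is an $(s,1,1)$-instance for $b$. By Lemma 1, Decode makes at most
$$4s\sqrt{2k}+2\le512s^2=k/8$$
errors.

Now draw the test pair from $\mu$ as well. The resulting $k$ pairs are independent draws from $\mu$, and their ordered list is independent of $p$. Coordinate $p$ is therefore wrong with probability at most $1/8$. Markov's inequality completes the proof. ∎

**Lemma 8 (Committees).** *LAMP aborts with probability at most $\delta/2$. If it does not abort, then for every $t$ the majority vote of $C_t$, given true row and column values, is correct on every pair in $Z_t$.*

**Proof.** By Lemma 7, each draw succeeds with conditional probability at least $1/2$. Each of the $nT$ rounds therefore aborts with probability at most $\delta/(2nT)$.

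A successful round multiplies the total weight by at most $5/4$. If some pair were mispredicted in at least $T/2$ rounds, its weight would give
$$2^{T/2}\le(mk)^2(5/4)^T.$$
This is impossible, because $\ln(4\sqrt2/5)>1/9$ and $T\ge18\ln(mk)$. ∎

### B.2 Propagation of Labels

**Lemma 9.** *Suppose LAMP does not abort. For every $x\in S$, every $t$ and every $v\in V_t$, Algorithm 3 computes $\rho_t(v)=f(x_{\le t}v)$. In particular, $h(x)=f(x)$.*

**Proof.** The claim holds at $t=0$ by definition. Assume it holds at $t$, and take $v\in V_{t+1}$. All landmark suffixes of $C_t$ belong to $V_t$, so the predictors receive true row values. Their column values were stored during training. The pair $(x_{\le t},x_{t+1}v)$ belongs to $Z_t$, so Lemma 8 gives $\rho_{t+1}(v)=f(x_{\le t+1}v)$. ∎

### B.3 Proof of Theorem 3

Fix $f$. The hypothesis is determined by the positions and landmarks of its $nT$ predictors, because these determine the sets $V_t$ and all stored labels. Each landmark is a string of length $n$ split at a known cut. The hypothesis thus belongs to a set that is fixed before the sample is drawn and whose log-cardinality is at most
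$$nT\big(\ln k+n(k-1)\ln|\Sigma|\big)\le2n^2kT\ln|\Sigma|.$$
A fixed hypothesis with error greater than $\epsilon$ agrees with $f$ on $S$ with probability at most $e^{-\epsilon m}$. By (3) and a union bound, the probability that any such hypothesis in this set agrees with $f$ on $S$ is at most $\delta/2$. Lemmas 8 and 9 now give the error guarantee.

Testing one predictor on $Z_t$ takes $O(k^2+k|Z_t|)$ queries and $|Z_t|$ calls to Decode. There are $O(nT\log(2nT/\delta))$ such tests. The stored values take another $O(n|\Sigma|k^2T^2)$ queries. The total is $\tilde O(nk^2(m+|\Sigma|))$, as claimed. Evaluating $h$ takes at most $nkT^2$ calls to Decode. ∎

These bounds on time and queries hold whatever answers LAMP receives. We use this fact below.

## C Analysis under Persistent Noise

Put $e(x)=y_0(x)-\mathbb E[y_0(x)]$. The adversary can only increase $f(x)y(x)$, so
$$f(x)\big(y(x)-e(x)\big)\ge\gamma\qquad\text{for all }x.\tag{4}$$
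For Proposition 6, define
$$\kappa=\left\lceil\sqrt{8\Big(n\ln|\Sigma|+\ln\frac{81(n+1)}{\delta}\Big)}\right\rceil,\qquad M=\left\lceil\frac{256s^2\kappa(n+1)}{\gamma\alpha^2}\right\rceil^2,\qquad N_0=\frac{8n|\Sigma|M^2}{\alpha}.$$

### C.1 Concentration Results

**Lemma 10.** *With probability at least $1-\delta$, the following holds for every $t$ and all nonempty sets $U\subseteq\Sigma^t$ and $V\subseteq\Sigma^{n-t}$ of size at most $M$: the matrix $(e(uv))_{u\in U,v\in V}$ has norm at most $\kappa\sqrt M$.*

**Proof.** Fix $t,U,V$. The strings $uv$ are distinct, so the entries are independent. They have mean zero, and each lies in an interval of length $2$. For fixed unit vectors $a,c$, Hoeffding's inequality gives
$$\Pr\Big[\sum_{u,v}a_uc_ve(uv)>\kappa\sqrt M/2\Big]\le\exp(-\kappa^2M/8).$$
Each of the two unit spheres has a $1/4$-net of size at most $9^M$, and the operator norm is at most twice the maximum of the bilinear form over these nets [24, Section 4.4]. There are at most $(n+1)|\Sigma|^{nM}$ choices of $(t,U,V)$. The total failure probability is at most
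$$(n+1)|\Sigma|^{nM}81^M\exp(-\kappa^2M/8)\le(n+1)\Big(\frac{\delta}{n+1}\Big)^M\le\delta.\qquad∎$$

### C.2 Batch Correction: Proof of Proposition 6

**The procedure.** Given $S$ and $N$, set $B=\lceil N/M\rceil$ and $\lambda=B\kappa\sqrt M$. Call a prefix or suffix *crowded* if it is shared by more than $B$ strings of $S$.

For $x\in S$, let $t(x)$ be the least $t$ for which $x_{\le t}$ is not crowded. It exists because a full string is never crowded. Call $x$ *exceptional* if its suffix after position $t(x)$ is crowded, and label exceptional strings $+1$.

For each $t$, write the nonexceptional strings with $t(x)=t$ as $u_1v_1,\dots,u_{k_t}v_{k_t}$, where $|u_i|=t$. If this list is nonempty, query the oracle to form
$$Y_{ij}=\tfrac12\big(y(u_iv_j)+y(u_jv_i)\big),$$
and label the strings by $\mathrm{Decode}(Y,s,\lambda)$.

**Few strings are exceptional.** Each length has at most $N/B\le M$ crowded prefixes and at most $M$ crowded suffixes. An exceptional string has $t(x)\ge1$. It therefore consists of a crowded prefix, one letter, and a crowded suffix. There are at most $n|\Sigma|M^2$ such strings.

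**The noise has small norm.** Assume the event of Lemma 10, which does not depend on $S$ or $N$, and fix $t$. Sort the indices by their prefixes and deal them cyclically into $B$ groups. Each prefix occurs at most $B$ times, so each group has distinct prefixes. Each group also has at most $\lceil N/B\rceil\le M$ members. Group the indices by their suffixes in the same way.

The matrix $E'=(e(u_iv_j))_{ij}$ is now divided into $B\times B$ blocks, each of norm at most $\kappa\sqrt M$. Hence $\|E'\|\le\lambda$, and $E=(E'+E'^\top)/2$ obeys the same bound.

Partition the indices according to the rectangle cover. If $i$ and $j$ share a part, then $u_iv_j$ and $u_jv_i$ both have label $f(u_iv_i)$. By (4), $Y$ is an $(s,\lambda,\gamma)$-instance for the true labels.

**Counting errors.** Since $N\ge M$, we have $\lambda\le2\kappa N/\sqrt M$. Also $\sum_t\sqrt{k_t}\le\sqrt{(n+1)N}$. By Lemma 1, the number of wrong labels is at most
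$$8sN\sqrt{\frac{\kappa(n+1)}{\gamma\sqrt M}}+2(n+1)+n|\Sigma|M^2.$$
The first term is at most $\alpha N/2$ by the choice of $M$. The other two total at most $4n|\Sigma|M^2\le\alpha N/2$. ∎

### C.3 Proof of Theorem 5

**Parameters.** Let $Q$ bound both the number of examples and the number of queries used by LAMP, at every length up to $n$, with accuracy $\epsilon/4$ and failure probability $\epsilon\delta/16$. At length zero, LAMP simply queries the only string. For a positive integer $m_0$, put
$$\Lambda=\ln\frac{4nm_0}{\delta},\qquad\alpha=\frac{\epsilon}{4Qn|\Sigma|\Lambda},\qquad N=m_0n|\Sigma|.$$
Choose the least $m_0$ for which $N\ge N_0(\alpha,\delta/4)$. The right side grows only polylogarithmically with $m_0$, so $m_0$ is polynomially bounded.

**The algorithm.**

1. Draw $m_0$ examples, and let $S_0$ be the set of strings drawn. Consider each nonempty string $u$ of length at most $n$ that is not a prefix of any member of $S_0$, but becomes one when its last letter is deleted. Its *cell* is the set of strings in $\Sigma^n$ that begin with $u$. There are at most $N$ cells, and they partition $\Sigma^n\setminus S_0$.
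2. Draw $\lceil(4N/\epsilon)(2Q+8\ln(4N/\delta))\rceil$ further examples. Call a cell *active* if it receives at least $Q$ of them.
3. In each active cell, with prefix $u$, start a copy of LAMP for $f_u(v)=f(uv)$, with the accuracy and failure probability above. Give it the first $Q$ examples in that cell, with $u$ removed.
4. Run the copies in at most $Q$ rounds. In each round, collect the next query of every unfinished copy, restore its prefix, and answer the resulting set of strings using Correct with parameter $N$.
5. On each active cell, use the hypothesis of its copy. Output $+1$ elsewhere.

Every Hankel matrix of $f_u$ is a submatrix of a Hankel matrix of $f$. Thus $f_u$ has cover number at most $s$. The running time is polynomial.

**Four good events.** Each of the following fails with probability at most $\delta/4$.

*(a) The guarantee of Proposition 6 holds.* It holds for all sets at once, so it applies to our adaptively chosen batches.

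*(b) Every cell has probability less than $\Lambda/m_0$.* At most $nm_0/\Lambda\le nm_0$ nonempty prefixes have probability at least $\Lambda/m_0$. The first sample misses each with probability at most $e^{-\Lambda}=\delta/(4nm_0)$. A prefix that is hit cannot define a cell.

*(c) The inactive cells have total probability at most $\epsilon/4$.* A cell of probability at least $\epsilon/(4N)$ receives at least $2Q+8\ln(4N/\delta)$ examples in expectation. By Chernoff's bound, it is inactive with probability at most $\delta/(4N)$. The remaining cells have total probability at most $\epsilon/4$.

*(d) The cells whose ideal run fails have total probability at most $\epsilon/4$.* The *ideal run* of a copy uses the same examples and random choices but receives correct answers. It *fails* if its error under $D$ conditioned on the cell exceeds $\epsilon/4$. Condition on $S_0$ and on the cell, if any, containing each example of the second sample. The examples in each cell are then independent draws from its conditional distribution. By Theorem 3, each ideal run fails with probability at most $\epsilon\delta/16$. The expected total probability of failing cells is therefore at most $\epsilon\delta/16$, and Markov's inequality gives the claim.

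**The error.** Assume all four events. Call a cell *spoiled* if its copy ever receives a wrong answer. The queries in a round lie in different cells, so by (a) each round spoils at most $\alpha N$ cells. By (b), the spoiled cells have total probability at most
$$Q\cdot\alpha N\cdot\frac{\Lambda}{m_0}=\frac\epsilon4.$$
In every other active cell, the actual run coincides with the ideal run. The inactive cells, the spoiled cells, and the cells whose ideal run fails each contribute at most $\epsilon/4$ to the error. The remaining cells have conditional error at most $\epsilon/4$. Hence the error outside $S_0$ is at most $\epsilon$.

The first consequence follows by storing the correct labels of $S_0$. The second follows from $D(S_0)\le m_0\max_xD(x)$. ∎

## D Additional Proofs

### D.1 Proof of Corollary 4

At each length $\ell\le n$, the language has cover number at most $s$. Let $Q$ bound the sample size of LAMP at these lengths, with accuracy $\epsilon/2$ and failure probability $\delta'=\delta/(2(n+1))$. Draw
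$$\left\lceil\frac{2(n+1)}{\epsilon}\big(2Q+8\ln(1/\delta')\big)\right\rceil$$
examples. Run LAMP separately at every length that receives at least $Q$ examples, and predict $+1$ at the other lengths.

By Chernoff's bound, with probability at least $1-\delta/2$, every length of probability at least $\epsilon/(2(n+1))$ is handled. The unhandled lengths then contribute at most $\epsilon/2$ to the error. With probability at least $1-\delta/2$, all runs succeed, and together they contribute at most $\epsilon/2$. ∎

The same argument extends the first case of Theorem 5 to strings of varying length.

### D.2 Proof of Proposition 2

Write $q=2^d$. Let $g_0$ be a single variable. Let $g_d$ be the OR of two ANDs, each applied to two copies of $g_{d-1}$, with all four copies on disjoint variables. Then $g=g_d$ has $q^2$ variables. By induction, it has a DNF with $2^{q-1}$ terms and a CNF with $4^{q-1}$ clauses, all of width $q$.

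The numbers of satisfying and falsifying assignments of $g$ are both odd. Indeed, an AND on disjoint variables multiplies the numbers of satisfying assignments, an OR multiplies the numbers of falsifying assignments, and the two numbers always have an even sum.

For $x,x'\in\{0,1\}^{q^2}$ and $w\in\{0,1\}^{2^q}$, read in this order, define
$$F(x,x',w)=g(x\oplus x')\oplus w_1\oplus\dots\oplus w_{2^q}.$$
Substituting $x\oplus x'$ turns each term or clause of $g$ into $2^q$ terms or clauses. An NFA for either value of $F$ guesses a satisfied term or a falsified clause, checks it, and then tracks the parity of $w$. This takes $2^{O(q)}$ states.

Fixing $x$ and $x'$ leaves parity, or its negation, on $2^q$ variables. Every DNF or CNF for $F$ therefore has size at least $2^{2^q-1}$.

Fixing $w=0$ leaves the Hankel submatrix $(g(x\oplus x'))_{x,x'}$. Its eigenvalues are
$$\sum_{a:\,g(a)=1}(-1)^{\langle a,c\rangle},\qquad c\in\{0,1\}^{q^2}.$$
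Each is a sum of an odd number of signs and is therefore nonzero. The submatrix has rank $2^{q^2}$ over $\mathbb Q$. A weighted automaton with $r$ states factors every Hankel matrix through $\mathbb Q^r$, so $r\ge2^{q^2}$. ∎
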